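# Milestone-driven Start-ups in Multi-metric Settings: The Efficient Frontier and the Shape of the Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A start-up is funded when $d$ performance metrics meet their targets simultaneously. It chooses among $N$ costly activities, each of which sets the drift and covariance of all the metrics, and it may abandon. Wang (2026) solved the case $d=1$ and described the case $d\ge2$ as intractable. **Methodology/results:** We study the shadow prices of the metrics, that is, the gradient of the value function. For every $d\ge 2$ they map the continuation region onto the whole positive orthant. For $d=2$ this map is a diffeomorphism if and only if each failure level lies at or below Wang's break-even threshold, and the set of states with positive value is then convex. When the covariance matrices are proportional, these facts determine the structure of the policy. In every dimension, the indispensable activities are exactly those on an explicit *efficient frontier*. With two metrics and low failure levels, the partition of the continuation region by optimal activity is a diffeomorphic copy of an explicit partition of the quadrant into convex polygons. With a higher failure level, or with three metrics, an activity can be optimal on a disconnected set. **Managerial implications:** Under proportional covariances, linear programming identifies the activities to keep. With two metrics and low failure levels, it also identifies the switches between them.

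## 1. Introduction

Investors often ask a start-up for several things at once, such as a level of revenue together with a level of retention. The firm's activities affect these metrics jointly. A promotion may raise the first and lower the second, and work on the product may do the reverse.

Wang (2026) studies this problem with one metric, modeled as a diffusion whose drift, variance and cost rate depend on the chosen activity. There the optimal policy moves along an *efficient frontier* as the state rises, and uses each activity on at most one interval. That paper closes by naming the single metric as a limitation, and regards the multi-metric model as intractable because its Hamilton–Jacobi–Bellman (HJB) equation is a partial differential equation. We ask how much of the structure survives, and answer the question without solving the equation.

**Main Results.** Let $V$ be the value function, and call $\nabla V(x)$ the vector of *shadow prices* at state $x$. For arbitrary drifts and covariances we prove two theorems.

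1. With $d\ge2$ metrics, every positive price vector occurs at some state (Theorem 1).
2. With two metrics, every positive price vector occurs at *exactly one* state if and only if both failure levels satisfy an explicit inequality (Theorem 2). This inequality is the one that separates the two regimes of Wang (2026).

When the covariance matrices are proportional, the best activity is an explicit function of the prices. The first theorem then gives the exact efficient frontier in every dimension. The second gives the full topology of the two-metric policy: one disc for each frontier activity, and one switching curve for each pair of neighbors on the frontier (Proposition 1). This description can fail if the inequality is violated or a third metric is added (Proposition 2).

**Technical contributions.** There are two difficulties. The first is that no ordinary differential equation is available to produce a state with prescribed prices $p$. We obtain one as a mountain pass of $V(x)-p\cdot x$, and show that the pass cannot lie on a boundary or at infinity.

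The second is uniqueness. The continuation region is unknown, and the gradient is unbounded at the corner of the target. We avoid both problems by comparing $V$ with its own translates. The level sets of the difference are controlled by the behavior of $V$ at infinity, where it reduces to the one-metric solution.

**Managerial Contributions.** With one metric, the set of activities in use depends on the reward and the failure level. With several metrics and proportional covariances, it depends on neither. Removing any frontier activity strictly lowers the firm's value at every state from which it is worth continuing.

**Finite Runway Variation.** The translation argument also covers one metric together with a deadline or a cash budget, for arbitrary activity parameters. At each level of remaining runway the optimal policy has at most $2N-1$ intervals, and this bound is attained (Theorem 3).

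**Organization of the Paper.** §2 reviews related work, §3 states the model, and §4 defines the frontier. §5 contains the main results and §6 the runway variation. §7 and §8 discuss implications and limitations. The proofs are in the Electronic Companion.

## 2. Related literature

Radner and Shepp (1996) and Harrison and Sunar (2015) solve one-dimensional problems with many controls by constructing an efficient frontier. Wang and Zenios (2022) study the milestone model with two activities, and Wang (2026) solves it for any finite number. We take from the latter the notions of effective drift, scaled cost and cost-effectiveness. We also use its observation that the one-metric value function is either convex or concave.

Miao (2026) proves that actions appear in convex-hull order for a scalar diffusion over a finite horizon. That result assumes a uniformly convex terminal cost satisfying a shape condition, and has no running costs or absorption. In §6 both features are present, and an activity can reappear. In higher dimension, some special problems have explicit solutions (McKean and Shepp 2006), and general drift control has been treated numerically (Ata et al. 2023). We know of no earlier determination of the policy regions for an arbitrary finite menu in a milestone problem with two noisy metrics.

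Our method draws on planar elliptic theory. Proving that a map is injective by excluding saddle points through level sets goes back to Kneser (1926). Alessandrini and Nesi (2001) and Bauman et al. (2001) extend the idea to variable coefficients. Those theorems start from prescribed boundary values on a given domain, which are not available for $\nabla V$. Friedman and Jensen (1977) use level curves to prove convexity of free boundaries. Our corner barriers are of the kind studied by Miller (1967), and §6 uses a Sturm-type count of sign changes (see Angenent 1988).

## 3. Model Formulation

The state $X(t)\in\mathbb R^d$ records each metric minus its target, so the milestone is the orthant $K=[0,\infty)^d$. Activity $i\in\{1,\dots,N\}$ has a drift $\nu_i\in\mathbb R^d$, a positive definite covariance matrix $\Sigma_i$ and a cost rate $c_i>0$. Under an activity process $A$,
$$dX(t)=\nu_{A(t)}\,dt+\Sigma_{A(t)}^{1/2}\,dB(t),$$
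where $B$ is a standard $d$-dimensional Brownian motion.

Metric $k$ has a *floor* $L_k\in[-\infty,0)$, and the firm fails if it leaves $D=\{x:x_k>L_k\text{ for all }k\}$. Let $T$ be the first exit time from $D\setminus K$. A policy, in the usual weak formulation, is a progressively measurable $A$ together with a stopping time $\tau\le T$. Given a reward $R>0$, the value function is
$$V(x)=\sup_{A,\tau}\ \mathbb E_x\Big[R\,\mathbf 1_{\{X(\tau)\in K\}}-\int_0^\tau c_{A(t)}\,dt\Big].$$
The *continuation region* is $\mathcal C=\{V>0\}\setminus K$.

### 3.1. Discussion about Model Assumptions

Drifts may have either sign. Abandonment is always allowed. Taking every $L_k=-\infty$ gives the analog of Wang's free lower boundary problem, and finite floors add forced failure.

The activities have a *common noise shape* if $\Sigma_i=s_i^2\Sigma$ for a single matrix $\Sigma$. An activity then changes the drift vector and the intensity of the noise, but not its correlations or relative sizes. This always holds when $d=1$, and it holds in every pure drift control problem. Theorems 1–3 do not assume it. Propositions 1 and 2 do.

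### 3.2. Summary of Model Elements

An instance consists of the activities $\{\nu_i,\Sigma_i,c_i\}_{i=1}^N$, the floors $L=(L_1,\dots,L_d)$ and the reward $R$.

## 4. Preliminaries

Write $\mathcal L_i=\frac12\operatorname{tr}(\Sigma_iD^2)+\nu_i\cdot\nabla$. The following standard facts hold for every $d\ge1$.

**Lemma 1.**

(a) *$V$ is uniformly continuous on $\mathbb R^d$ and nondecreasing in each coordinate. It equals $R$ on $K$, lies in $[0,R)$ off $K$, and vanishes off $D$. There is an $M$ such that $V(x)=0$ whenever $\min_kx_k\le-M$. The set $\mathcal C$ is open and connected.*

(b) *$V\in C^{2,\alpha}_{\rm loc}(\mathcal C)$ for some $\alpha>0$, and*
$$\max_i\,(\mathcal L_iV-c_i)=0\quad\text{in }\mathcal C.\tag{1}$$
*The left side is nonpositive on $D\setminus K$ in the viscosity sense. It is optimal to use any Borel selection of a maximizer in (1) until $X$ leaves $\mathcal C$.*

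(c) *If $d\ge2$, then as $x_k\to\infty$, $V$ converges to the value function of the problem without metric $k$, uniformly in the other coordinates.*

**Definition 1.** The *break-even threshold* of metric $k$ is $\mathcal B^c_k=-R\max_i(\nu_{ik}/c_i)$. Its floor is *far* if $L_k\le\mathcal B^c_k$, and *near* otherwise.

This is Wang's threshold, computed for metric $k$ alone. An absent floor is far.

**Definition 2.** Under a common noise shape, the *effective drift* and *scaled cost* of activity $i$ are $\mathsf a_i=2\nu_i/s_i^2\in\mathbb R^d$ and $\mathsf h_i=2c_i/s_i^2$. Its *price cell* is
$$\Pi_i=\{p\in(0,\infty)^d:\ \mathsf a_i\cdot p-\mathsf h_i>\mathsf a_j\cdot p-\mathsf h_j\text{ for all }j\ne i\}.$$
The *efficient frontier* is $\Phi=\{i:\Pi_i\neq\emptyset\}$.

We merge activities with the same pair $(\mathsf a_i,\mathsf h_i)$. The cells are then disjoint open convex polyhedra whose union is dense in the orthant. By linear programming duality, $i\notin\Phi$ exactly when some convex combination of the other pairs has effective drift at least $\mathsf a_i$ in every coordinate and scaled cost at most $\mathsf h_i$.

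Let $\mathcal S_i\subset\mathcal C$ be the *region* where $i$ is the unique maximizer in (1). Dividing the $i$-th term of (1) by $s_i^2/2$ gives
$$\operatorname{tr}(\Sigma D^2V)+\max_i\,(\mathsf a_i\cdot\nabla V-\mathsf h_i)=0,\qquad \mathcal S_i=\{x\in\mathcal C:\nabla V(x)\in\Pi_i\}.\tag{2}$$

## 5. Multi-metric Case

§5.1 describes the optimal policy, §5.2 states the theorems behind the description, and §5.3 shows where it breaks down.

### 5.1. High-Level: The Structure of the Optimal Policy

**Proposition 1.** *Assume a common noise shape.*

**Case (1)** *Let $d\ge2$, with any floors. Then $\mathcal S_i\ne\emptyset$ if and only if $i\in\Phi$. Deleting all activities outside $\Phi$ leaves $V$ unchanged. Deleting any one activity in $\Phi$ strictly lowers $V$ at every point of $\mathcal C$.*

**Case (2)** *Let $d=2$, with both floors far. Then a single $C^1$ diffeomorphism from $\mathcal C$ onto $(0,\infty)^2$ carries every region $\mathcal S_i$ onto its cell $\Pi_i$. In particular, each frontier region is homeomorphic to an open disc. The states at which two given frontier activities are both optimal form one $C^1$ arc, one point or the empty set, according as their cells meet within $(0,\infty)^2$ in an edge, in a vertex or not at all.*

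**Interpretation of Proposition 1.** Consider four activities.

| Activity | $\mathsf a_i$ | $\mathsf h_i$ | Cell $\Pi_i$ |
|---|---|---|---|
| Lean | $(1,1)$ | $1$ | $p_1<1/2,\ p_2<1/2$ |
| Marketing | $(3,1)$ | $2$ | $p_1>\max(p_2,1/2)$ |
| Engineering | $(1,3)$ | $2$ | $p_2>\max(p_1,1/2)$ |
| Compromise | $(2,2)$ | $2.5$ | empty |

The compromise is never used. With far floors, the other three activities occupy one region each. They are separated by three switching curves, which meet at exactly one state. Changing $\Sigma$, $R$ or the floors moves the curves, but the pattern persists as long as the floors stay far.

**Intuition of the Optimal Policy Structure.** A metric is nearly worthless at the margin when it is well above target or the firm is about to abandon. It is extremely valuable when all targets are almost met. Prices therefore range between zero and infinity, which cannot happen with one metric. A near floor creates a second place where progress is very valuable, namely just before failure. The same prices can then occur at two different states.

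### 5.2. Detailed Characterization of the Optimal Policy

The next two theorems allow arbitrary positive definite covariances.

**Theorem 1.** *Let $d\ge2$. Then $\nabla V(\mathcal C)=(0,\infty)^d$. More precisely, for every $p\in(0,\infty)^d$ there is an $x\in\mathcal C$ with $\nabla V(x)=p$ such that*
$$V(x)-x\cdot\nabla V(x)<R\quad\text{and}\quad D^2V(x)\text{ has at most one positive eigenvalue.}\tag{3}$$

**Theorem 2.** *Let $d=2$. The following are equivalent:*

(i) *both floors are far;*

(ii) *$\nabla V$ is injective on $\mathcal C$;*

(iii) *$\nabla V$ is a $C^1$ diffeomorphism from $\mathcal C$ onto $(0,\infty)^2$.*

*When these hold, $\det D^2V<0$ throughout $\mathcal C$, and the set $\{V>0\}$ is convex.*

Thus the prices are global coordinates on $\mathcal C$, although $V$ is neither convex nor concave near any point of $\mathcal C$.

### 5.3. Comparison with Near Floors and with Three Metrics

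**Proposition 2.** *In each of the following settings there is an instance with a common noise shape in which some region $\mathcal S_i$ is disconnected:*

(a) *$d=2$ with a near floor;*

(b) *$d=3$ with no floors.*

In (a), an example can be obtained from any common-shape instance with a near floor by adding four arbitrarily close variants of one activity. The example in (b) has drifts of both signs.

## 6. Extension: Finite Runway Case

Now let there be one metric $X$ with no floor, and let activity $i$ have drift $\nu_i$, volatility $s_i>0$ and cost $c_i>0$. The activity also consumes a resource $Y$ at rate $k_i>0$, and the firm fails when $Y$ reaches zero. A deadline corresponds to $k_i=1$, and a cash budget to $k_i=c_i$.

Put $\mathsf b_i=2k_i/s_i^2$. On $\mathcal C=\{(x,y):x<0,\ V(x,y)>0\}$ the value function satisfies
$$V_{xx}+\max_i\,(\mathsf a_iV_x-\mathsf b_iV_y-\mathsf h_i)=0.\tag{4}$$
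Let $i^*(x,y)$ be the least maximizer in (4).

**Theorem 3.** *Fix $y>0$. As $x$ increases with $(x,y)\in\mathcal C$, the optimal activity $i^*(x,y)$ never follows a pattern $i\cdots j\cdots i\cdots j$ with $i\ne j$. Consequently it has at most $2N-1$ intervals of constancy, counting single points as intervals. For every $N$, some instance attains this bound at some $y$.*

## 7. Discussion

Under a common noise shape, effective drift and scaled cost remain sufficient statistics for an activity, as in Wang (2026). The role of the break-even threshold changes. With one metric, it selects the part of the frontier that can be used. With two metrics the whole frontier is always used, and the threshold decides whether the prices determine the state.

Theorem 2 also gives investors a screening rule that needs no assumption on the covariances. With far floors, if two profiles of metrics have positive value, then so does every weighted average of them.

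## 8. Conclusion

The efficient frontier extends to any number of metrics, and with two metrics and far floors it determines the topology of the optimal policy. These results are structural. Locating the switching curves still requires solving (1), and some regions may be small. Without a common noise shape the theorems on prices remain true, but the best activity also depends on $D^2V$, and we have not determined its regions.

---

# The Electronic Companion

## A. Proof of Results for the Multi-metric Case

§A.1 proves Theorem 1, §A.2 proves Theorem 2, and §A.3 proves the two propositions. The published results used repeatedly are stated as Lemmas 6–8 in §C. We write $\mathbf 1=(1,\dots,1)$, and $C$ denotes a constant that may change from line to line.

### A.1. Proof of Theorem 1

#### Step I: Notations and Definitions

Call a continuous function $w$ a *subsolution* if $\max_i\mathcal L_iw\ge0$ in the viscosity sense. For $z\in\mathbb R^d$ put
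$$w_z(x)=V(x+z)-V(x).$$
Let $V^\epsilon$ be the convolution of $V$ with a smooth probability density supported in the ball of radius $\epsilon$.

**Lemma 2.** *The function $w_z$ is a subsolution on $\{x\in D\setminus K:x+z\in\mathcal C\}$. On $\mathcal C\cap(\mathcal C-z)$ it is annihilated by a convex combination of the $\mathcal L_i$ with measurable weights.*

**Lemma 3.** *Let $\epsilon_n\to0$. Suppose that some coordinate of $x^n$ tends to $+\infty$, or that $x^n\to x^*\notin\mathcal C\cup\{0,L\}$. Then $\partial_kV^{\epsilon_n}(x^n)\to0$ for some $k$.*

#### Step II: Construction of a Mountain Pass for a Given $p$

Fix $p\in(0,\infty)^d$ and set
$$f(x)=V(x)-p\cdot x,\qquad \delta=\tfrac12\min_kp_k,\qquad u(x)=p\cdot x-\delta|x|.$$
On $K$ we have $u\ge\delta|x|$. Since $d\ge2$, the Hessian of $|x|$ is positive semidefinite with trace $(d-1)/|x|>0$. Hence there is a $\lambda>0$ such that $\mathcal L_iu\le-\lambda/|x|$ for all $i$ and all small $x\neq0$.

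*The origin is a strict local maximum of $f$.* Let $\psi=-|x|^{-\eta}u$, with $\psi(0)=0$. For a small fixed $\eta\in(0,1)$ and all small $x\ne0$,
$$\mathcal L_i\psi\ge|x|^{-1-\eta}(\lambda-C\eta)>0.$$
Take a small closed ball about $0$ contained in $\{V>0\}$. On its boundary sphere, the compact set $\{\psi\ge0\}$ misses $K$. So for some $\theta>0$ we have $V+\theta\psi\le R$ on the sphere, and the same holds on $K$.

If the maximum of $V+\theta\psi$ over the ball exceeded $R$, it would be attained at an interior point lying in $\mathcal C$. There $\mathcal L_iV<0$ for all $i$, contradicting (1). Therefore
$$R-V(x)\ge\theta\delta|x|^{1-\eta}\quad\text{for small }x\text{ with }p\cdot x\le0.\tag{5}$$
Also $f(x)<R$ whenever $p\cdot x>0$. It follows that $f(x)<R=f(0)$ for all small $x\ne0$.

Take $x^-=-m\mathbf 1$ with $m$ so large that $f(x^-)>R$ and $m>|L_k|$ for every finite floor. Define
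$$\kappa=\sup_{P}\ \min_{x\in P}f(x),$$
where $P$ ranges over continuous paths from $x^-$ to $0$. Every path crosses a small sphere about $0$, so $\kappa<R=\min\{f(0),f(x^-)\}$.

*If all floors are finite, then $\kappa<f(L)$.* For $\beta>1$ close to $1$ and small $y\in K\setminus\{0\}$,
$$\mathcal L_iu^\beta\le\beta u^{\beta-1}|y|^{-1}\big(-\lambda+C(\beta-1)\big)<0.$$
We have $V(L+y)=0$ for $y\in\partial K$. Choose $C$ so that $Cu^\beta\ge R$ on the part of a small sphere lying in $K$. The same comparison as above gives $V(L+y)\le Cu(y)^\beta$ inside that sphere.

Hence $f(L+y)\le f(L)-\delta|y|$ for all small $y\in K$, and this also holds for all $y\in\partial K$. So for small $r$ we have $f\le f(L)-\delta r$ on the boundary of $\{x\in D:|x-L|>r\}$. Every path from $x^-$ to $0$ crosses that boundary, which proves the claim.

#### Step III: Proof of Theorem 1

The functions $V^\epsilon-p\cdot x$ converge uniformly to $f$, and each has bounded derivatives of every positive order. Lemma 7 and a diagonal choice give $\epsilon_n\to0$ and points $x^n$ such that
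$$f(x^n)\to\kappa,\qquad\nabla V^{\epsilon_n}(x^n)\to p,$$
and the second largest eigenvalue of $D^2V^{\epsilon_n}(x^n)$ is at most $1/n$.

Since $V$ is bounded, so is $p\cdot x^n$. If $x^n$ were unbounded, some coordinate would therefore tend to $+\infty$ along a subsequence, contradicting Lemma 3. So a subsequence converges to a point $x$ with $f(x)=\kappa$. Step II excludes $x=0$ and $x=L$, and Lemma 3 then gives $x\in\mathcal C$. Near $x$ we have $V^\epsilon\to V$ in $C^2$. Thus $\nabla V(x)=p$ and (3) holds.

It remains to show that $\partial_kV>0$ on $\mathcal C$. By Lemma 2, the nonpositive function $-\partial_kV$ is a locally uniform limit of subsolutions, and so is a subsolution. If it vanished at one point of the connected set $\mathcal C$, it would vanish throughout by Lemma 6(c). This contradicts what we have just proved. ∎

#### Lemmas Used in the Proof of Theorem 1

*Proof of Lemma 2.* Let a test function $\phi$ touch $w_z$ from above at $x$. The $C^2$ function $V(\cdot+z)-\phi$ then touches $V$ from below at $x$, so $\mathcal L_iV(x+z)-\mathcal L_i\phi(x)\le c_i$ for all $i$. Choosing $i$ optimal at $x+z$ gives $\mathcal L_i\phi(x)\ge0$.

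If also $x\in\mathcal C$, exchanging the two points gives $\min_i\mathcal L_iw_z\le0\le\max_i\mathcal L_iw_z$. The second claim follows. ∎

*Proof of Lemma 3.* Fix $k$, and let $g_h=(V-V(\cdot-he_k))/h\ge0$ for small $h>0$. We claim that $g_h$ is a subsolution off
$$S_h=\{x\in K:x_k\le h\}\cup\{x\in\bar D:x_k\le L_k+h\}.$$
At a zero of $g_h$ this is automatic, since any test function touching from above has a minimum there. If $g_h(x)>0$ and $x\notin S_h$, then $x\in\mathcal C$ and $x-he_k\in D\setminus K$, so Lemma 2 applies.

The integral of $g_h$ over a segment parallel to $e_k$ is at most the increase of $V$ along that segment extended by $h$. Suppose first that $x^n_k\to\infty$. By Lemma 1(c), these increases tend to zero uniformly on the ball of radius $2$ about $x^n$. By Lemma 6(a), $g_h\to0$ on the unit ball about $x^n$, uniformly in small $h$.

Suppose next that $x^n\to x^*$. There are two cases.

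- If $x^*\in K\setminus\{0\}$, choose $k$ with $x_k^*>0$. Then $g_h=0$ on $x^*+K$ for small $h$.
- If $V(x^*)=0$ and $x^*\ne L$, choose $k$ with $x^*_k\ne L_k$. Then $g_h=0$ on $x^*-K$.

In both cases a fixed ball about $x^*$ misses $S_h$ for small $h$. Lemma 6(a) bounds $g_h$ near $x^*$ uniformly in $h$. Iterating Lemma 6(b) then gives $g_h(x)\le C|x-x^*|^{\alpha'}$, with $C$ and $\alpha'>0$ independent of $h$.

Finally, $\partial_kV^\epsilon$ is the limit as $h\to0$ of the mollifications of $g_h$. The bounds above give the conclusion. ∎

### A.2. Proof of Theorem 2

#### Step I: Level Sets of the Differences $w_z$

Let $W_k$ be the value function for metric $k$ alone. The first lemma is Wang's (2026) dichotomy, restated for our model.

**Lemma 4.** *If floor $k$ is far, $W_k$ is convex on $(-\infty,0]$. If it is near, $W_k$ is strictly concave on $[L_k,0]$.*

**Lemma 5.** *Let $d=2$, with both floors far. For all $z\in\mathbb R^2$ and $\gamma\ge0$:*

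(a) *the set $\{w_z>\gamma\}\subset\mathbb R^2$ is connected or empty;*

(b) *every component of $\{w_z<\gamma\}\subset\mathbb R^2$ is unbounded.*

#### Step II: Injectivity When the Floors Are Far

Suppose that $x^*$ and $x^*+z$ are distinct points of $\mathcal C$ with the same gradient. Exchanging them if necessary, assume $\gamma=w_z(x^*)\ge0$. Let $O$ be the component of $\mathcal C\cap(\mathcal C-z)$ that contains $x^*$.

*The function $w_z$ is not constant on $O$.* Suppose that it is, and first let $\gamma>0$. From any $x\in O$, the ray $x+t\mathbf 1$ stays in $O$ until $x+z+t\mathbf 1$ reaches $K$. So $\bar O$ contains a segment of $\partial K-z$, on which $V=R-\gamma\in(0,R)$. This segment lies in $\mathcal C$ and is parallel to an axis, contradicting Theorem 1.

Now let $\gamma=0$. Then $O$ is relatively closed in $\mathcal C$, so $O=\mathcal C$ and $V(x^*+nz)=V(x^*)$ for all $n\ge1$. This contradicts Lemma 1(a) if $z$ has a negative coordinate, and it contradicts Theorem 1 otherwise.

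*The contradiction.* By Lemmas 2 and 8(a), the level set of $w_z$ through the critical point $x^*$ cuts a neighborhood of $x^*$ into at least four sectors, on which $w_z-\gamma$ alternates in sign. Draw arcs from $x^*$ into two different positive sectors. By Lemma 5(a), their far ends can be joined within $\{w_z>\gamma\}$.

This yields a Jordan curve that follows the two arcs near $x^*$ and on which $w_z\ge\gamma$. At $x^*$ there is a negative sector on each side of the curve. So the curve encloses a component of $\{w_z<\gamma\}$, contradicting Lemma 5(b).

#### Step III: Proof of Theorem 2

Step II proves (i)⇒(ii), and (iii)⇒(ii) is immediate.

*(ii)⇒(iii).* By Theorem 1 and invariance of domain, $\nabla V$ is a homeomorphism onto $(0,\infty)^2$. Lemma 8(b), applied to difference quotients, gives $V\in W^{3,2}_{\rm loc}(\mathcal C)$. The gradient of the $W^{1,2}_{\rm loc}$ function $\mathcal L_iV-c_i$ vanishes almost everywhere on its zero set. Hence both components of $\nabla V$ solve $\mathcal L_{i(x)}v=0$ almost everywhere, where $i(x)$ is the least maximizer in (1). Lemma 8(c) gives $\det D^2V\ne0$.

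*(ii)⇒(i).* Suppose floor $1$ is near, and fix $\xi\in(L_1,0)$. Lemma 4 gives $W_1(\xi)-\xi W_1'(\xi)>W_1(0)=R$. By Lemma 1(c) and the interior estimates for (1), $V(\xi,x_2)\to W_1(\xi)$ and $\partial_1V(\xi,x_2)\to W_1'(\xi)$ as $x_2\to\infty$. Also $\liminf x_2\,\partial_2V(\xi,x_2)=0$, because $V$ is bounded and monotone. So
$$V(x)-x\cdot\nabla V(x)>R\quad\text{for some }x\in\mathcal C.\tag{6}$$
Theorem 1 supplies a point with the same gradient that satisfies (3). The two points differ, so (ii) fails.

*The sign of the determinant.* Under (iii), the signature of $D^2V$ is constant on $\mathcal C$. It is not positive definite, by (3). It is not negative definite, because (5) prevents $t\mapsto V(-t\mathbf 1)$ from being concave near $0$. Thus $\det D^2V<0$.

*Convexity.* Use coordinates $x=(r+s,r-s)$. By Lemma 1(a), $\{V>0\}=\{r>\phi(s)\}$, where $\phi$ is $1$-Lipschitz and $|s|-M\le\phi(s)<|s|$.

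Suppose $\phi$ is not convex. Then for some $h>0$ the increment $\Delta(s)=\phi(s+h)-\phi(s)$ satisfies $\Delta(s_1)>\zeta>\Delta(s_2)$ for some $\zeta$ and some $s_1<s_2$. Necessarily $|\zeta|<h$. Since $\phi-|s|$ is bounded, there are $s_0<s_1$ and $s_3>s_2$ with $\Delta(s_0)<\zeta<\Delta(s_3)$.

Let $z$ have coordinates $(s,r)=(h,\zeta)$. Then $w_z=0$ on and below the graph of $\min\{\phi(s),\phi(s+h)-\zeta\}$. Just above this graph, $w_z$ has signs $+,-,+,-$ at $s_0,s_1,s_2,s_3$. By Lemma 5(a), applied to $z$ and to $-z$, both $\{w_z>0\}$ and $\{w_z<0\}$ are connected. So two disjoint paths above the graph join interlacing pairs of points on it. This is impossible in the plane. ∎

#### Lemmas Used in the Proof of Theorem 2

*Proof of Lemma 4.* Write $W=W_k$ and $E=\max_i\nu_{ik}/c_i$, and let $(\ell,0)$ be the continuation interval. On it,
$$W''=\min_i\frac{2(c_i-\nu_{ik}W')}{(\Sigma_i)_{kk}}.$$
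This is an autonomous Lipschitz equation for $W'$. So $W''$ is everywhere positive, everywhere zero or everywhere negative. Since $W'\ge0$, it is negative exactly when $EW'>1$.

Suppose $W''<0$. Then $W'>1/E>0$. If $\ell>L_k$, then $W$ has a convex kink at $\ell$, which violates the viscosity inequality in Lemma 1(b). So $\ell=L_k$ and $R>|L_k|/E$, and the floor is near.

Conversely, if the floor is near, then $E>0$ and the mean slope $R/|\ell|$ exceeds $1/E$, so $W''<0$. For a far floor we therefore have $W''\ge0$, and extending $W$ by zero below $\ell$ preserves convexity. ∎

*Proof of Lemma 5.* Write $w=w_z$.

(a) On $K-z$ the function $w=R-V$ is nonincreasing in each coordinate. So every component of $\{w>\gamma\}$ that meets $K-z$ contains the point $-z$. It suffices to rule out a component $O$ that misses $K-z$. For such a component, $O+z\subset\mathcal C$ and $O\cap K=\emptyset$. Let $m=\sup_Ow>\gamma$.

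Suppose some maximizing sequence $x^n$ is unbounded. Since $x^n+z\in\mathcal C$, we may assume, after passing to a subsequence and relabeling the metrics, that $x^n_2\to\infty$ and $x_1^n\to\xi\le-z_1$. Lemma 1(c) gives $W_1(\xi+z_1)-W_1(\xi)=m>0$, so $z_1>0$. By Lemma 4,
$$W_1(t+z_1)-W_1(t)\ge m\qquad\text{for }\xi\le t\le-z_1 .$$
Hence for large $n$ we have $w>\gamma$ on the horizontal segment from $x^n$ to $(-z_1,x_2^n)\in K-z$. This is a contradiction.

So $Z=\{x\in O:w(x)=m\}$ is nonempty and compact. Choose $x\in Z$ maximizing $x_1+x_2$. If $x\in D$, then $Z$ contains a neighborhood of $x$, by Lemmas 2 and 6(c). If $x\notin D$, say $x_1\le L_1$, then $w=V(\cdot+z)$ is nondecreasing along the ray $x+te_2$, so the ray lies in $Z$. Both cases contradict the choice of $x$.

(b) Let $O$ be a bounded component of $\{w<\gamma\}$. Suppose first that $w<0$ somewhere in $O$. Then $O$ contains $\{w<0\}$, which is connected by (a) applied to $-z$. But some $z_k$ must be negative, and then $w<0$ on the unbounded face $\{x\in K:x_k=0\}$. This is a contradiction.

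So $w\ge0$ on $O$. Its minimum is attained on a nonempty compact set $Z\subset O$. Let $x\in Z$. If $V(x)=0$, then $w$ is nonincreasing along $x-t\mathbf 1$. If $x+z\in K$, then $w$ is nonincreasing along $x+t\mathbf 1$. Either would make $O$ unbounded.

Hence $0<V(x)\le V(x+z)<R$, and both points lie in $\mathcal C$. Lemmas 2 and 6(c), applied to $-w$, show that $Z$ is open. This is impossible. ∎

### A.3. Proof of Propositions 1 and 2

*Proof of Proposition 1.* Case (2) follows from (2) and Theorem 2. The first claim of Case (1) follows from (2) and Theorem 1. Since the cells are dense, some member of $\Phi$ attains the maximum in (2) at every state. So the other activities can be deleted, by Lemma 1(b).

Now delete $i\in\Phi$, and let $\tilde V\le V$ be the new value. If no activity remains, the claim is trivial. Otherwise $\tilde V-V$ is a subsolution on the new continuation region. By Lemma 6(c), the set $\{x\in\mathcal C:\tilde V(x)=V(x)\}$ is both open and closed in $\mathcal C$. If it were nonempty, $V$ would satisfy (1) without activity $i$ throughout $\mathcal C$. This is false on $\mathcal S_i$. ∎

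*Proof of Proposition 2.* We first find an instance with a nonempty open set $G\subset\mathcal C$ on which (3) fails strictly. We then add activities so that one region meets $G$ in an isolated piece.

**Step I: The set $G$.** For (a), take any common-shape instance with a near floor, and let $G$ be the set where the inequality in (6) holds.

For (b), use coordinates $(z,y,t)$ defined by
$$x_1=y+t/\epsilon+z,\qquad x_2=y+t/\epsilon-z,\qquad x_3=-t.$$
The milestone is $\{t\le0,\ |z|\le y+t/\epsilon\}$. Let $R=1$. Take two activities of cost $\epsilon$, under which these coordinates evolve in time $s$ as
$$dZ=\pm ds+dB^1,\qquad dY=\epsilon\,dB^2,\qquad d\Theta=-ds+\epsilon\,dB^3.$$

Start from a compact subset of $\{y>0,t>0\}$, and let $\epsilon\to0$. With probability tending to one, $\epsilon|B^j(s)|\le\sqrt\epsilon\,(1+s)$ for $j=2,3$ and all $s$. On this event, success at time $s$ requires $s=t+O(\sqrt\epsilon)$ and $|Z(s)|\le y+O(\sqrt\epsilon)$. Conversely, the firm succeeds if $|Z|\le Y$ when $\Theta$ first vanishes, and the expected cost until then is $\epsilon t$. The drift of $Z$ is bounded, so the value converges locally uniformly to
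$$U(z,y,t)=\sup\mathbb P\big(|Z(t)|\le y\big)=\mathcal N\Big(\frac{t-|z|+y}{\sqrt t}\Big)-e^{-2y}\,\mathcal N\Big(\frac{t-|z|-y}{\sqrt t}\Big).$$
Here $\mathcal N$ is the standard normal distribution function. The supremum is attained by the drift $-\operatorname{sgn}Z$ (Ikeda and Watanabe 1977), and the formula is the law of reflected Brownian motion with drift $-1$ (Harrison 1985).

Make the linear substitution $t=n\sigma$, $z=n\sigma-\sqrt n\,\xi$, $y=\eta v$. Letting $n\to\infty$ and then $\eta\to0$, the function $U/(2\eta)$ converges uniformly near $(v,\xi,\sigma)=(1,1,1)$ to
$$J=v\,\mathcal N(\xi/\sqrt\sigma).$$
At that point, for $q=(0,1,2)$ and $q'=(m,1,0)$,
$$D^2J(q,q)=\mathcal N'(1),\qquad D^2J(q',q')=(2m-1)\,\mathcal N'(1),$$
while $D^2J(q,q')$ does not depend on $m$. For large $m$, $D^2J$ is therefore positive definite on the span of $q$ and $q'$.

On a small disc in this plane, subtract from $J$ its tangent plane and a small positive definite quadratic. The result has a strict interior minimum. Any uniformly close $C^2$ function, after the same subtraction, also has an interior minimum, and its Hessian is positive definite on the plane at that point. Since $0<U<1$, the disc lies in $\mathcal C$ for small $\epsilon$. Thus for small $\epsilon$ the set $G$ where $D^2V$ has at least two positive eigenvalues is nonempty.

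**Step II: $D^2V$ is nonsingular somewhere in $G$.** Suppose not. In both settings $D^2V$ is then semidefinite at each point of $G$. Choose a ball in $G$ on which it has one sign and on which a single activity $i$ is always optimal. There $V$ is smooth.

Let $e\ne0$ be a null vector of $D^2V$ at the center. The function $\partial_e^2V$ has one sign, solves $\mathcal L_i\partial_e^2V=0$ and vanishes at the center. So it vanishes on the ball. By semidefiniteness, $\partial_eV$ is constant there.

By (2), $\partial_eV\in W^{2,2}_{\rm loc}(\mathcal C)$ and $|\operatorname{tr}(\Sigma D^2\partial_eV)|\le C|\nabla\partial_eV|$. A solution of such an inequality that is constant on a ball is constant on its connected domain (Aronszajn 1957). This contradicts Theorem 1.

**Step III: A disconnected region.** Choose $x^*\in G$ with $D^2V(x^*)$ nonsingular. Since $\nabla V$ is open near $x^*$, we may assume that $p=\nabla V(x^*)$ lies in a cell $\Pi_i$. Take a closed ball $\bar B\subset G$ about $x^*$ on which $\nabla V$ is injective. Then take a cube $Q=\{p':|p'-p|_\infty<\delta\}\subset\Pi_i$ whose closure misses $\nabla V(\partial B)$.

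Add $2d$ activities with covariance $\Sigma_i$ and with pairs
$$(\mathsf a_i\pm\omega e_k,\ \ \mathsf h_i\pm\omega p_k+\omega\delta),\qquad k=1,\dots,d,$$
where $\omega>0$ is small. The new cell of activity $i$ is exactly $Q$.

Let $V_\omega$ be the new value. In any policy, replace the new activities by $i$ and stop by time $\omega^{-1/2}$. Since expected durations are bounded, this gives
$$V(x)\le V_\omega(x)\le V(x+C\sqrt\omega\,\mathbf 1)+C\sqrt\omega .$$
So $V_\omega\to V$ uniformly, and in $C^2(\bar B)$ by the interior estimates.

For small $\omega$, the new region of $i$ therefore contains $x^*$ and misses $\partial B$, and (3) fails for $V_\omega$ throughout $\bar B$. Theorem 1 gives a point with $\nabla V_\omega=p$ at which (3) holds. That point belongs to the region of $i$ and lies outside $\bar B$. ∎

## B. Proof of Results in the Finite Runway Extension

As in Lemma 1, $V$ is nondecreasing in both variables, vanishes for $x\le-M$, and is continuous on $\{x\le0,y\ge0\}$ except at the origin. It equals $0$ on $\{x<0,y=0\}$ and $R$ on $\{x=0,y>0\}$. It is a viscosity supersolution of the uniformly parabolic equation (4) in the open quadrant, and a classical solution in $\mathcal C$ (Krylov 1980, 1987). The proof of Lemma 2 applies unchanged.

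### Step I: Reduction to Sign Changes

Suppose $i\cdots j\cdots i\cdots j$ occurs at height $y_0$. The difference between the two terms of (4) is an affine function of $\nabla V$. By the tie-breaking rule, with the right choice of sign it is alternately positive and nonpositive at four points.

After a small perturbation and a possible change of sign, some function $e\cdot\nabla V-\gamma_0$, with $\gamma_0>0$ and $e_1e_2\neq0$, alternates strictly at these points. Take $z=he$ and $\gamma=h\gamma_0$, with $h>0$ small. Then $w_z-\gamma$ has signs $+,-,+$ at three successive points of height $y_0$.

Let
$$\bar x=\min(0,-z_1),\qquad\underline y=\max(0,-z_2),\qquad Q=\{x\le\bar x,\ \underline y\le y\le y_0\}\setminus\{(\bar x,\underline y)\}.$$
The function $w_z$ is bounded and continuous on $Q$. Let $\Gamma$ be the bottom edge of $Q$ followed by its right edge.

On the bottom edge, $w_z$ is nonpositive if $z_2<0$, and equals $V(x+z_1,z_2)$ if $z_2>0$. On the right edge, it is nonpositive if $z_1<0$, and equals $R-V(-z_1,y)$ if $z_1>0$. So along $\Gamma$ the positive part of $w_z$ is first nondecreasing and then nonincreasing. The pattern $+,-,+$ for $w_z-\gamma$ cannot occur along $\Gamma$.

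### Step II: Every Component of $\{w_z\neq\gamma\}$ in $Q$ Meets $\Gamma$

Let $O$ be a component that misses $\Gamma$. If $w_z>\gamma$ on $O$, then $O+z\subset\mathcal C$, so $O$ is bounded and $w_z$ is a subsolution there.

If $w_z<\gamma$ on $O$, then $V>0$ on $O$. Indeed, from a zero of $V$ we could move straight down to $\Gamma$ without increasing $w_z$. So $O$ is again bounded, and $-w_z$ is a subsolution there.

In both cases $|w_z-\gamma|$ is a bounded subsolution on $O$ that vanishes on its relative boundary in $Q$. To handle the missing corner, put
$$\psi_\epsilon=(\epsilon/t)^{\eta}\exp\big(Ct-\lambda(x-\bar x)^2/t\big),\qquad t=y-\underline y+\epsilon.$$
Choose $\lambda>0$ small, then $\eta>0$ small, then $C$ large. Differentiation shows that $\partial_x^2\psi_\epsilon+\mathsf a_i\partial_x\psi_\epsilon<\mathsf b_i\partial_y\psi_\epsilon$ for all $i$. Also $\psi_\epsilon>1$ near the corner. The maximum principle gives $|w_z-\gamma|\le(R+\gamma)\psi_\epsilon$ on $O$. Letting $\epsilon\to0$ gives $w_z=\gamma$ on $O$, a contradiction.

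### Step III: Proof of Theorem 3

By Step II, each of the three points can be joined to $\Gamma$ by a path on which $w_z-\gamma$ keeps its sign. The middle path is disjoint from the other two, so its endpoint lies between theirs. This produces the pattern $+,-,+$ along $\Gamma$, contradicting Step I.

A word in $N$ letters with no equal neighbors and no pattern $i\cdots j\cdots i\cdots j$ has length at most $2N-1$ (Davenport and Schinzel 1965). This proves the bound.

For sharpness, take all $\mathsf a_i$ equal. Choose $(\mathsf b_i,\mathsf h_i)$ so that $\min_i(\mathsf b_iq+\mathsf h_i)$ is attained uniquely by $1,\dots,N$ on successive intervals of $q>0$. The optimal activity then depends only on $V_y$.

For each $y>0$, $V(x,\cdot)$ rises from $0$ to more than $R/2$ on $[0,y]$ when $x$ is close to $0$. So $V_y$ is unbounded on $\mathcal C$.

On the other hand, $V_y\to0$ at both ends of every horizontal slice of $\mathcal C$. To see this, extend $V$ by $R$ for $x>0$. The quotients $(V(x,y)-V(x,y-h))/h$ are nonnegative subsolutions with uniformly bounded local integrals. They vanish on half of every small backward cylinder at either endpoint. The proof of Lemma 3 now applies, with the parabolic form of Lemma 6 (Wang 1992).

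Hence on some slice $V_y$ rises from $0$ past all the switching values and returns to $0$. The activities on that slice appear in the order $1,\dots,N,\dots,1$. ∎

## C. Supplementary Lemmas

*Proof of Lemma 1.* Only policies with nonnegative payoff matter, and these have $\mathbb E\tau\le R/\min_ic_i$. The same policy, started from a larger state, reaches $K$ no later and a floor no earlier. This gives monotonicity.

Starting from $x-\delta\mathbf 1$ in place of $x$ loses at most the supremum of $R-V$ within distance $O(\delta)$ of $K$, plus the supremum of $V$ within distance $\delta$ of a floor. Both tend to zero with $\delta$, because the noise is nondegenerate and both $K$ and the complement of $D$ satisfy a uniform cone condition. This gives uniform continuity.

Part (b) consists of the dynamic programming principle, the Evans–Krylov interior estimate and the usual verification argument (Krylov 1980, 1987; Fleming and Soner 2006). By (1), $V$ has no local maximum in $\mathcal C$, so $V<R$ off $K$.

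For large $M$, the function $\chi=R\,((x_k+M)^+/M)^2$ satisfies $\mathcal L_i\chi\le c_i$ on $\{x_k\le0\}$ for all $i$. Itô's formula gives $V\le\chi$ there. Every line parallel to $\mathbf 1$ meets the open set $\mathcal C$ in a nonempty interval, so $\mathcal C$ is connected.

For (c), removing a metric cannot lower the value. Conversely, under a policy for the reduced problem, the bound on $\mathbb E\tau$ shows that $X_k$ reaches $0$ before $\tau$ with probability $O(1/x_k)$. ∎

The remaining lemmas are published results. Lemma 6 consists of the Krylov–Safonov local maximum principle and two consequences of the weak Harnack inequality. See Caffarelli and Cabré (1995, Theorem 4.8), and Koike and Święch (2012) for first-order terms.

**Lemma 6.** *There are $C$ and $\theta<1$, depending only on the activities, such that the following hold for every bounded subsolution $g\ge0$ on a ball $B_{2\rho}$ with $\rho\le1$.*

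(a) *$\sup_{B_\rho}g\le C\rho^{-d}\int_{B_{2\rho}}g$.*

(b) *If $g$ vanishes on at least a fraction $2^{-d}$ of $B_\rho$, then $\sup_{B_\rho}g\le\theta\sup_{B_{2\rho}}g$.*

(c) *Moreover, any subsolution that attains its maximum on a connected open set is constant on that set.*

**Lemma 7** (Fang and Ghoussoub 1992, Theorem 1). *Let $f:\mathbb R^d\to\mathbb R$ have Lipschitz first and second derivatives. Let $\kappa$ be the supremum of $\min_Pf$ over paths $P$ joining two fixed points, and suppose that $f>\kappa$ at both points. Then there are $x^n$ with $f(x^n)\to\kappa$ and $\nabla f(x^n)\to0$, such that $D^2f(x^n)$ has at most one eigenvalue above $1/n$.*

**Lemma 8.** *Let $\mathcal L=\operatorname{tr}(A(x)D^2)+b(x)\cdot\nabla$ be uniformly elliptic with bounded measurable coefficients on a connected open subset of the plane.*

(a) (Bers and Nirenberg 1955; Alessandrini and Magnanini 1992) *The critical points of a nonconstant $C^2$ solution of $\mathcal Lw=0$ are isolated and have negative index. Near such a point $x^*$, the level set consists of $2m\ge4$ arcs leaving $x^*$, and $w-w(x^*)$ alternates in sign on the sectors between them.*

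(b) (Talenti 1966) *The $W^{2,2}$ norm of a solution on a ball is bounded by a constant times its supremum norm on a larger concentric ball. The constant depends only on the radii, the ellipticity and the bounds on the coefficients.*

(c) (Alessandrini and Nesi 2018, Theorem 3.1) *If both components of a local homeomorphism into $\mathbb R^2$ are $W^{2,2}_{\rm loc}$ solutions, then it is a local $C^1$ diffeomorphism.*
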